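\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\db}{\mathbf{d}}
\newcommand{\sg}{\mathbf{s}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\RS}{\operatorname{RS}}
\newcommand{\Avg}{\operatorname{Avg}}
\newcommand{\DRAD}{\textsf{DRAD}}

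\title{Decentralized ADMM with Unreliable Agents:\\ Optimal Breakdown Point and Sharp Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized learning relies on messages from neighbors, and some of these neighbors may be faulty or hostile. Li, Kailkhura, Goldhahn, Ray and Varshney showed that, on sufficiently well-conditioned networks, ADMM then converges linearly to a neighborhood of the optimum whose size grows with the errors. We give a robust ADMM, \DRAD, whose neighborhood does not depend on the errors, on every network whose reliable part is connected. Let each reliable agent have at most $b$ unreliable neighbors, let $\mu$ be the algebraic connectivity of the reliable agents, and put $\rho=b/\mu$. First, for $v$-strongly convex and possibly nonsmooth costs with heterogeneity $\zeta$, \DRAD\ converges at an accelerated linear rate to a mean squared error of at most $\min\{2\rho,\rho+4\rho^2\}\zeta^2/v^2$. No algorithm can guarantee less than $\rho\zeta^2/v^2$, so even the leading constant is optimal as $\rho\to0$. Next, we obtain optimal leading constants for convex costs and, with an outer loop, for smooth nonconvex costs. Finally, the aggregation rule behind these results attains the optimal breakdown point $\rho=1/2$ for robust gossip, where the best implementable rule known to us reached $1/4$. This answers a question of Gaucher, Dieuleveut and Hendrikx.
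\end{abstract}

\section{Introduction}

In decentralized learning, each agent of a network holds a private cost $f_i:\RR^N\to\RR$, and the agents look for a common model by talking to their neighbors. The alternating direction method of multipliers (ADMM) is a standard tool for this task \cite{shi}. In practice, some agents are unreliable and may send anything. Their costs cannot be learned from their messages, so the problem that one can hope to solve is
\begin{equation}\label{problem}
\min_{x\in\RR^N}F(x),\qquad F(x)=\frac1n\sum_{i\in\cH}f_i(x),
\end{equation}
where $\cH$ is the unknown set of the $n$ reliable agents.

ADMM is particularly exposed to such agents, because its multipliers add up all past messages. Li et al.\ \cite{li} analyzed this effect for arbitrary errors. For smooth and strongly convex costs, their Theorems 3 and 4 give linear convergence to a neighborhood of the optimum. The result needs a condition on the extreme eigenvalues of the signless Laplacian, and the neighborhood grows without bound with the errors. For convex costs, their Theorem 5 gives an $\mathcal O(1/T)$ bound for a thresholded variant, \textsf{ROAD}. That bound evaluates each local cost at its own local iterate, so it does not control the quality of any agent's model (Remark~\ref{rem:road}). We ask how accurate these models can be made when the errors are unrestricted.

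\textbf{Related work.} Majzoobi et al.\ \cite{majzoobi} bound the steady-state error of ADMM on any connected network under i.i.d.\ zero-mean errors. For arbitrary (Byzantine) errors there are two main approaches. We describe them with the quantities $b$, $\mu$ and $\rho=b/\mu$ of the abstract.

The first approach replaces the consensus constraint by a total variation penalty \cite{benameur,peng,bravo,hu}. It works whenever the reliable agents are connected, but its error bounds are large. If every reliable agent has $b$ unreliable neighbors, Theorems 1--3 of \cite{peng} give a mean squared error per agent of order $nb\rho N\max_i\|\nabla f_i(x^*)\|_\infty^2/v^2$.

The second approach makes gossip averaging robust \cite{he,wu,farhadkhani,gaucher}. The strongest guarantees that we know of are due to Gaucher et al.\ \cite{gaucher}. They show that robust averaging is impossible in general for $\rho\ge1/2$, and they achieve it for $\rho<1/4$. Their agents agree on a point whose squared bias, relative to the variance of the data, is at most
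\begin{equation}\label{sota}
\frac{16\rho}{\gamma(1-4\rho)^2},
\end{equation}
where $\gamma\le1$ is the ratio of $\mu$ to the largest Laplacian eigenvalue \cite[Corollary 3.4 and Theorem 4.1]{gaucher}. They reach the threshold $1/2$ only with a rule that is told who is reliable, and they ask whether a practical rule can match it \cite[Section 3.4]{gaucher}. In \cite{dual} the same authors clip dual updates, obtain guarantees for averaging, and leave general convex costs and acceleration open. Li, Cao and Song \cite{bred} scale the dual steps of a robust stochastic method to limit the accumulation of errors and shorten its transient phase.

\textbf{Contributions.} We change ADMM in two ways: the edge multipliers are damped, and each agent combines them by a new robust sum. First, we analyze the damped iteration under a relative error condition, for convex and for strongly convex costs. Next, we show that the robust sum enforces this condition against every attack, which also answers the question of \cite{gaucher}. Together these steps give our main result, Theorem~\ref{thm:main}. Compared with \cite{li}, it needs no smoothness, no spectral condition and no bound on the errors. Compared with \cite{gaucher}, it doubles the breakdown point and replaces \eqref{sota} by $\rho+\mathcal O(\rho^2)$, with no dependence on $\gamma$. Finally, we prove lower bounds for all algorithms. For strongly convex costs, our squared error is optimal within a factor $\min\{2,1+4\rho\}$, and for averaging our number of rounds is optimal within a logarithmic factor.

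\section{Problem Formulation}

\subsection{Decentralized Learning with ADMM}

The agents communicate in synchronous rounds over an undirected graph with edge weights $w_{ij}=w_{ji}>0$. Unit weights give the setting of \cite{li}. The neighbors of agent $i$ form the set $\cN_i$. We stack the models of the reliable agents as $\x=(\x_i)_{i\in\cH}$ and write $f(\x)=\sum_{i\in\cH}f_i(\x_i)$. A minimizer of $F$ is denoted by $x^*$, and $\x^*$ consists of $n$ copies of it.

An \emph{edge vector} is a family $\y_{ij}=-\y_{ji}\in\RR^N$ indexed by adjacent pairs of reliable agents. We use the inner product $\langle\y,\y'\rangle=\sum_{\{i,j\}}w_{ij}\langle\y_{ij},\y'_{ij}\rangle$, in which each edge is counted once. The difference operator and its adjoint are
\[
(\Q\x)_{ij}=\x_i-\x_j,\qquad (\Q^*\y)_i=\sum_{j\in\cN_i\cap\cH}w_{ij}\y_{ij}.
\]
Then $\Lb=\Q^*\Q$ is the Laplacian of the reliable subgraph. We write $\Lb^\dagger$ for its pseudoinverse and $\mu$ for its smallest nonzero eigenvalue. We fix an upper bound $\Lambda$ on its largest eigenvalue, for instance twice the largest weighted degree in the network.

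When all agents are reliable, decentralized ADMM with parameter $c>0$ can be written as
\begin{equation}\label{admm}
0\in\partial f(\x^{k+1})+\Q^*(\y^k+c\Q\x^k)+c\Lambda(\x^{k+1}-\x^k),\qquad \y^{k+1}=\y^k+c\Q\x^{k+1}.
\end{equation}
On a $d$-regular graph with $\Lambda=2d$, this is the iteration of \cite{shi,li}. On other graphs it differs by a proximal term that gives all agents the same step size.

\subsection{Damped ADMM with Unreliable Agents}

Let $\z_{ji}^k$ be the message that $i$ receives from $j$ in round $k$. If $j\in\cH$, then $\z^k_{ji}=\x_j^k$. Otherwise $\z_{ji}^k$ is arbitrary: unreliable agents may know everything, collude, and send different values to different neighbors. This includes the broadcast errors of \cite{li}.

Fix a damping parameter $\omega>0$. Each reliable agent $i$ starts from $\y_{ij}^0=0$ and computes, for all $j\in\cN_i$,
\begin{align}
\p_{ij}^k&=\frac{\y_{ij}^k+c(\x_i^k-\z_{ji}^k)}{1+\omega},\label{p-up}\\
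\x_i^{k+1}&=\arg\min_x\Big\{h_i(x)+\langle\al_i^k,x\rangle+\frac{c\Lambda}2\|x-\x_i^k\|^2\Big\},\label{x-up}\\
\y_{ij}^{k+1}&=\p_{ij}^k+c(\x_i^{k+1}-\z_{ji}^{k+1})-c(\x_i^k-\z_{ji}^k).\label{y-up}
\end{align}
Here $h_i$ is $f_i$ or a regularized version of it, and $\al_i^k$ is the agent's estimate of the sum $(\Q^*\p^k)_i$ over its reliable neighbors. The symbols $\p^k$ and $\y^k$ denote the restrictions to reliable edges, which are edge vectors. The unreliable agents therefore act only through the error
\[
\e^k=\al^k-\Q^*\p^k .
\]
With $\omega=0$, $h_i=f_i$ and $\e^k=0$ we recover \eqref{admm}. The predictor--corrector form follows \cite{chen,chambolle}, and damping amounts to the classical regularization of the dual variable, as in \cite{koshal}.

\subsection{Problem Assumptions}

\begin{assumption}\label{as:net}
The reliable subgraph is connected, $n\ge2$, and a number $b>0$ is known such that $\sum_{j\in\cN_i\setminus\cH}w_{ij}\le b$ for all $i\in\cH$. We put $\rho=b/\mu$.
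\end{assumption}

This assumption holds throughout. The error bounds depend on how much the reliable costs differ from each other.

\begin{definition}\label{def:het}
Let the $f_i$ be convex, and let $x^*$ minimize $F$.
\begin{itemize}
\item $f_i$ is $v$-strongly convex if $f_i-\frac v2\|\cdot\|^2$ is convex.
\item The costs are $\zeta$-similar if each $f_i-F$ is $\zeta_i$-Lipschitz and $\frac1n\sum_i\zeta_i^2\le\zeta^2$.
\item The heterogeneity at the optimum is $\zeta_*^2=\frac1n\|\g\|^2$, where $\g_i\in\partial f_i(x^*)$ are fixed subgradients with $\sum_i\g_i=0$.
\end{itemize}
\end{definition}

Such subgradients exist by the sum rule. No differentiability is required.

\section{Convergence Analysis}\label{sec:analysis}

In this section\footnote{All proofs are in the supplementary materials.} we fix $\beta>0$ and suppose that
\begin{equation}\label{relative}
\omega=\sqrt{\beta/\Lambda}\qquad\text{and}\qquad\|\e^k\|^2\le\beta\|\p^k\|^2\quad\text{for all }k\ge0 .
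\end{equation}
The errors need not decay. Section~\ref{sec:alg} shows how the agents can enforce \eqref{relative}.

\subsection{Convex Case}

\begin{theorem}\label{thm:convex}
Let the costs be convex and $\zeta$-similar, and let all reliable agents start at a point $x_0$ with $\|x_0-x^*\|\le R$, where $\zeta,R>0$. Choose
\begin{equation}\label{par-convex}
c=\frac{\zeta}{R\sqrt{\Lambda\mu}},\qquad h_i=f_i+\frac{\omega c\Lambda}2\|\cdot-x_0\|^2 .
\end{equation}
Under \eqref{relative}, the time averages $\hat\x_i=\frac1T\sum_{k=1}^T\x_i^k$ satisfy
\[
\frac1n\sum_{i\in\cH}F(\hat\x_i)-F(x^*)\le\zeta R\left(\frac1T\sqrt{\frac\Lambda\mu}+\sqrt{\frac\beta\mu}\right).
\]
\end{theorem}

Theorem~\ref{thm:convex} evaluates the global cost at each agent's own model, so it accounts for disagreement as well as suboptimality.

\subsection{Strongly Convex Case}

\begin{theorem}\label{thm:strong}
Let each $f_i$ be $v$-strongly convex with $v>0$. Choose
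\begin{equation}\label{par-strong}
c=\frac{v}{\sqrt{\beta\Lambda}},\qquad h_i=f_i .
\end{equation}
Under \eqref{relative}, for every $\x^0$ and every $k\ge0$,
\[
\|\x^k-\x^*\|^2\le(1+\omega)^{-k}\|\x^0-\x^*\|^2+\frac{\beta}{v^2}\langle\g,\Lb^\dagger\g\rangle .
\]
\end{theorem}

The quantity $\langle\g,\Lb^\dagger\g\rangle\le n\zeta_*^2/\mu$ is the squared norm of the smallest optimal multiplier. The idea of the proof is that damping dissipates a multiple of $\|\p^k\|^2$ in every round. By \eqref{relative}, this and the strong convexity absorb all that the errors can inject. The rate involves neither the size of the network nor a condition number of the costs.

\section{Damped Robust ADMM Algorithm (\DRAD)}\label{sec:alg}

To obtain \eqref{relative}, an agent must estimate the sum of its reliable multipliers without knowing which ones they are.

\begin{definition}[Robust sum]\label{def:rs}
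Given finitely many vectors $\p_j$ with weights $w_j>0$, put $a_j=\|\p_j\|$. If $\sum_{j:a_j>0}w_j\le b$, set $\RS=0$. Otherwise, let $\tau$ be the largest $t>0$ with $\sum_{j:a_j\ge t}w_j\ge2b$, or $\tau=0$ if there is none. Let $s>0$ solve
\begin{equation}\label{scale}
\psi(s):=\frac{b\tau^2}{s^2}+\sum_jw_j\frac{(a_j^2-\tau^2)_+}{a_j^2+s^2}=b,
\end{equation}
and set
\[
\RS\big((w_j,\p_j)_j\big)=\sum_jw_j\min\Big\{1,\frac{s^2+\tau^2}{s^2+a_j^2}\Big\}\p_j .
\]
\end{definition}

The function $\psi$ is continuous and strictly decreasing, exceeds $b$ near $0$, and tends to $0$ at infinity. So $s$ exists and is unique, and the rule needs only the norms, one sort and a scalar root search. The level $\tau$ is the clipping threshold of \cite{gaucher}. Above this level we replace clipping by Cauchy-type weights, which are familiar from M-estimation \cite{maronna}. The new ingredient is the calibration \eqref{scale}.

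\begin{theorem}\label{thm:rs}
For every index set $S$ with $\sum_{j\notin S}w_j\le b$, there are $\lambda_j\in[0,1]$ with $\sum_{j\in S}\lambda_jw_j\le2b$ such that
\begin{equation}\label{rs-bound}
\Big\|\RS-\sum_{j\in S}w_j\p_j\Big\|^2\le b\sum_{j\in S}\lambda_jw_j\|\p_j\|^2 .
\end{equation}
\end{theorem}

\begin{remark}
A rule is called $(b,\kappa)$-robust in \cite{gaucher} if the left side of \eqref{rs-bound} is always at most $\kappa b\sum_{j\in S}w_j\|\p_j\|^2$. That paper rules out $\kappa<1$, attains $\kappa=2$, and asks whether a practical rule attains $\kappa=1$. Theorem~\ref{thm:rs} gives such a rule. It also shows that only a weight $2b$ of the reliable inputs contributes to the error. This is what yields the optimal leading constants below.
\end{remark}

\begin{algorithm}[h]
\caption{\DRAD$(\x^0,c,\beta,\Lambda,b,T)$ at agent $i$}
\begin{algorithmic}[1]
\State Set $\omega=\sqrt{\beta/\Lambda}$ and $\y_{ij}^0=0$. Send $\x_i^0$ and receive $\z_{ji}^0$, $j\in\cN_i$.
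\For{$k=0$ to $T-1$}
\State Compute $\p_{ij}^k$ by \eqref{p-up}, and set $\al_i^k=\RS\big((w_{ij},\p_{ij}^k)_{j\in\cN_i}\big)$.
\State Compute $\x_i^{k+1}$ by \eqref{x-up}. Send it and receive $\z_{ji}^{k+1}$, $j\in\cN_i$.
\State Compute $\y_{ij}^{k+1}$ by \eqref{y-up}.
\EndFor
\end{algorithmic}
\end{algorithm}

As in ADMM, each agent broadcasts one vector per round. We can now state the main result.

\begin{theorem}\label{thm:main}
If $\beta\ge b\min\{2,1+4\rho\}$, then \DRAD\ satisfies \eqref{relative} whatever the unreliable agents send. In particular, take $\beta=\delta\mu$ with
\[
\delta=\min\{2\rho,\ \rho+4\rho^2\}.
\]
\begin{itemize}
\item[(i)] For convex costs, with the hypotheses and parameters of Theorem~\ref{thm:convex},
\[
\frac1n\sum_{i\in\cH}F(\hat\x_i)-F(x^*)\le\frac{\zeta R}T\sqrt{\frac\Lambda\mu}+\sqrt\delta\,\zeta R .
\]
\item[(ii)] For $v$-strongly convex costs, with the parameters \eqref{par-strong},
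\[
\frac1n\|\x^k-\x^*\|^2\le\Big(1+\sqrt{b/\Lambda}\Big)^{-k}\frac1n\|\x^0-\x^*\|^2+\delta\,\frac{\zeta_*^2}{v^2}.
\]
\end{itemize}
\end{theorem}

The choice $\beta=2b$ is always allowed. It gives (ii) with $2\rho$ in place of $\delta$, and the agents then need to know only $b$, $\Lambda$ and $v$. Wherever a parameter depends on $\mu$, a known lower bound on $\mu$ may be used, both in the parameter and in the conclusion.

An important special case is averaging. For data $\db=(\db_i)_{i\in\cH}$ with mean $\bar\db$, let $\Var(\db)=\frac1n\sum_i\|\db_i-\bar\db\|^2$. Let $\Avg_K(\db)$ be the iterate $\x^K$ in Theorem~\ref{thm:main}(ii) for the costs $\frac12\|x-\db_i\|^2$ and the starting point $\x^0=\db$.

\begin{corollary}\label{cor:avg}
Put $r=\delta+(1+\sqrt{b/\Lambda})^{-K}$. Then
\begin{equation}\label{avg}
\frac1n\sum_{i\in\cH}\|\Avg_K(\db)_i-\bar\db\|^2\le r\Var(\db).
\end{equation}
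If $\rho<1/2$, then $r<1$ for large $K$. When $r<1$, repeated application of $\Avg_K$ makes all reliable agents converge linearly to a common point $x^\infty$ with
\[
\|x^\infty-\bar\db\|^2\le\frac r{1-r}\Var(\db).
\]
\end{corollary}

As $K$ grows, $r/(1-r)$ tends to $\delta/(1-\delta)\le2\rho/(1-2\rho)$. This is smaller than \eqref{sota} by a factor of at least $8/\gamma$ for $\rho<1/4$, and it stays finite for all $\rho<1/2$.

\begin{remark}
For $\rho\ge1/2$, the radius in Theorem~\ref{thm:main}(ii) is no better than that of agents who minimize their own costs. The finer bound of Theorem~\ref{thm:strong} can still be useful. Suppose that the reliable agents form a $d$-dimensional hypercube, so that $\mu=2$ and $\rho\ge1/2$ for all $b\ge1$. Let them average uncorrelated scalars with a common mean and variance $\sigma^2$. Then
\[
\frac1n\mathbb E\langle\g,\Lb^\dagger\g\rangle=\frac{\sigma^2}{2^d}\sum_{j=1}^d\binom dj\frac1{2j}\le\frac{\sigma^2}{2^d}\sum_{j=0}^d\binom dj\frac1{j+1}\le\frac{2\sigma^2}{d+1},
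\]
and the limiting mean squared error is at most $4b\sigma^2/(d+1)$.
\end{remark}

Corollary~\ref{cor:avg} also lets us drop convexity, by alternating gradient steps with robust averaging as in \cite{farhadkhani,gaucher}.

\begin{theorem}\label{thm:nonconvex}
Let each $f_i$ have an $L$-Lipschitz gradient, and let $\frac1n\sum_i\|\nabla f_i(x)-\nabla F(x)\|^2\le\zeta^2$ for all $x$. Suppose that $\rho<1/2$, and choose $K$ with $r<1$. For $\epsilon\in(0,1]$ and $\eta=\epsilon(1-\sqrt r)/(2L)$, iterate
\[
\x_i^0=x_0,\qquad\x^{t+1}=\Avg_K\big((\x_i^t-\eta\nabla f_i(\x_i^t))_{i\in\cH}\big).
\]
If $\Delta=F(x_0)-\inf F$ is finite, then $\Var(\x^t)\le\epsilon^2r\zeta^2/L^2$ for all $t$, and
\[
\Big(\frac1{nT}\sum_{t=0}^{T-1}\sum_{i\in\cH}\|\nabla F(\x_i^t)\|^2\Big)^{1/2}\le\sqrt{\frac{2\Delta}{\eta T}}+(1+3\epsilon)\sqrt{\frac r{1-r}}\;\zeta .
\]
\end{theorem}

\section{Lower Bounds}

We now consider an arbitrary synchronous algorithm that stops after finitely many rounds with outputs $\x_i$. Each agent may know the graph, its own cost and all the scalar parameters above, and may send messages of any size. For randomized algorithms, errors are understood in expectation. All instances have $N=1$ and unit weights, and $b\ge1$ is an integer.

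\begin{theorem}\label{thm:lower}
The following statements hold for every algorithm.
\begin{itemize}
\item[(a)] Let $n\ge2b$, and take the complete graph on $n+b$ agents, so that $\rho=b/n$. For all $v,\zeta>0$, there is an instance with $\zeta$-similar, $v$-strongly convex quadratic costs and $\zeta_*=\zeta$ on which
\[
\frac1n\|\x-\x^*\|^2\ge\rho\,\frac{\zeta^2}{v^2}\qquad\text{and}\qquad\frac1n\sum_{i\in\cH}|F'(\x_i)|^2\ge\rho\,\zeta^2 .
\]
For all $R,\zeta>0$, there is an instance with $\zeta$-similar convex costs and $|x^*|\le R$ on which
\[
\frac1n\sum_{i\in\cH}F(\x_i)-F(x^*)\ge\sqrt{\rho(1-\rho)}\,\zeta R .
\]
\item[(b)] Take the complete graph on $3b$ agents with $n=2b$, so that $\rho=1/2$. For every integer $M\ge2$, there is an averaging instance with $\Var(\db)=1$ on which $\frac1n\|\x-\x^*\|^2\ge1-1/M$.
\item[(c)] For all integers $k,\ell\ge1$, there is a network with $\Lambda=4\ell$ and an averaging instance with $\Var(\db)>0$ on which the outputs after $k$ rounds satisfy
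\[
\frac1n\|\x-\x^*\|^2\ge\frac{\Lambda}{54\,bk^2}\,\rho\Var(\db).
\]
\end{itemize}
\end{theorem}

The constructions adapt known ones. Part (a) uses the two-scenario argument for learning with a server \cite{karimireddy,allouah}. Part (b) uses the covering argument of \cite{flm}; the threshold itself is \cite[Theorem 3.5]{gaucher}, and our version lets the agents know the variance. Part (c) uses a path, as in \cite{scaman}. We give the proofs because the constants matter.

Since $\delta=\rho+\mathcal O(\rho^2)$, part (a) shows that the limiting errors in Theorem~\ref{thm:main} have optimal leading constants as $\rho\to0$. The same is true of Theorem~\ref{thm:nonconvex} as $\epsilon\to0$ and $K\to\infty$. Part (b) shows that Theorem~\ref{thm:main}(ii) is exactly optimal at $\rho=1/2$. By part (c), an error of $\mathcal O(\rho)\Var(\db)$ requires $\Omega(\sqrt{\Lambda/b})$ rounds in the worst case. Since $\rho\ge b/\Lambda$, Corollary~\ref{cor:avg} reaches $3\rho\Var(\db)$ in $\mathcal O(\sqrt{\Lambda/b}\,\log(\Lambda/b))$ rounds when $\Lambda\ge2b$.

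\begin{remark}\label{rem:road}
In part (a), the unreliable agents simply run the protocol, which is possible in the error model of \cite{li}. For $n\ge b+2$, every reliable agent also has a majority of reliable neighbors. Hence exact convergence to the optimum under arbitrary errors, which \cite{li} announces for \textsf{ROAD}, is impossible for any method. Counting the costs of the unreliable agents in the objective does not help, since these can be changed without changing any message. The inequality in \cite[Theorem 5]{li} is a weaker statement. It bounds $\sum_if_i(\hat\x_i)-\sum_if_i(x^*)$ from above, and this quantity is nonpositive even when every agent minimizes its own cost in isolation.
\end{remark}

\section{Conclusion}

Damping the multipliers of ADMM and summing them robustly gives a decentralized method whose accuracy does not depend on what the unreliable agents send. The method has the optimal breakdown point, and its error has the optimal leading constant. For strongly convex costs and $\rho$ strictly between $0$ and $1/2$, a factor of at most $\min\{2,1+4\rho\}$ remains between our upper and lower bounds. The damping also leaves a bias when nobody attacks, so plain ADMM may be preferable if the errors are known to be small. We have not treated stochastic gradients or asynchronous communication.

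\begin{thebibliography}{99}\small
\bibitem{allouah} Y.~Allouah, S.~Farhadkhani, R.~Guerraoui, N.~Gupta, R.~Pinot and J.~Stephan. Fixing by mixing: a recipe for optimal Byzantine ML under heterogeneity. \emph{AISTATS}, 2023.
\bibitem{benameur} W.~Ben-Ameur, P.~Bianchi and J.~Jakubowicz. Robust consensus in distributed networks using total variation. arXiv:1309.7264.
\bibitem{chambolle} A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vision} 40, 2011.
\bibitem{chen} G.~Chen and M.~Teboulle. A proximal-based decomposition method for convex minimization problems. \emph{Math. Programming} 64, 1994.
\bibitem{farhadkhani} S.~Farhadkhani, R.~Guerraoui, N.~Gupta, L.-N.~Hoang, R.~Pinot and J.~Stephan. Robust collaborative learning with linear gradient overhead. \emph{ICML}, 2023.
\bibitem{flm} M.~Fischer, N.~Lynch and M.~Merritt. Easy impossibility proofs for distributed consensus problems. \emph{Distributed Computing} 1, 1986.
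\bibitem{dual} R.~Gaucher, A.~Dieuleveut and H.~Hendrikx. Byzantine-robust gossip: insights from a dual approach. arXiv:2405.03449.
\bibitem{gaucher} R.~Gaucher, A.~Dieuleveut and H.~Hendrikx. Unified breakdown analysis for Byzantine robust gossip. \emph{ICML}, 2025. arXiv:2410.10418.
\bibitem{he} L.~He, S.~P.~Karimireddy and M.~Jaggi. Byzantine-robust decentralized learning via ClippedGossip. arXiv:2202.01545.
\bibitem{hu} J.~Hu, G.~Chen, H.~Li, T.~Han and T.~Huang. Resilient decentralized preconditioned stochastic proximal optimization with gradient sketching over time-varying networks. arXiv:2607.10791.
\bibitem{karimireddy} S.~P.~Karimireddy, L.~He and M.~Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. \emph{ICLR}, 2022.
\bibitem{koshal} J.~Koshal, A.~Nedi\'c and U.~Shanbhag. Multiuser optimization: distributed algorithms and error analysis. \emph{SIAM J. Optim.} 21, 2011.
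\bibitem{li} Q.~Li, B.~Kailkhura, R.~Goldhahn, P.~Ray and P.~K.~Varshney. Robust decentralized learning using ADMM with unreliable agents. arXiv:1710.05241.
\bibitem{bred} Y.~Li, X.~Cao and S.~Song. Improving the robustness-utility trade-off in decentralized learning over sparse networks. \emph{ICML}, 2026. (Described here from its abstract.)
\bibitem{majzoobi} L.~Majzoobi, F.~Lahouti and V.~Shah-Mansouri. Analysis of distributed ADMM algorithm for consensus optimization in presence of node error. arXiv:1901.02436.
\bibitem{maronna} R.~Maronna. Robust M-estimators of multivariate location and scatter. \emph{Ann. Statist.} 4, 1976.
\bibitem{peng} J.~Peng, W.~Li and Q.~Ling. Byzantine-robust decentralized stochastic optimization over static and time-varying networks. arXiv:2005.06276.
\bibitem{bravo} J.~Peng, W.~Li and Q.~Ling. Byzantine-robust decentralized stochastic optimization with stochastic gradient noise-independent learning error. arXiv:2308.05292.
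\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T.~Lee and L.~Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. \emph{ICML}, 2017.
\bibitem{shi} W.~Shi, Q.~Ling, K.~Yuan, G.~Wu and W.~Yin. On the linear convergence of the ADMM in decentralized consensus optimization. \emph{IEEE Trans. Signal Process.} 62, 2014.
\bibitem{wu} Z.~Wu, T.~Chen and Q.~Ling. Byzantine-resilient decentralized stochastic optimization with robust aggregation rules. arXiv:2206.04568.
\end{thebibliography}

\newpage
\appendix
\begin{center}\Large\textbf{Supplementary Materials}\end{center}

We write $\ub^k=\x^k-\x^*$, $\theta=1/(1+\omega)$ and $h(\x)=\sum_{i\in\cH}h_i(\x_i)$. On the reliable subgraph, the updates \eqref{p-up}--\eqref{y-up} read
\begin{align}
(1+\omega)\p^k&=\y^k+c\Q\x^k,\label{m1}\\
\sg^{k+1}&:=-\Q^*\p^k-\e^k-c\Lambda(\x^{k+1}-\x^k)\in\partial h(\x^{k+1}),\label{m2}\\
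\y^{k+1}&=\p^k+c\Q(\x^{k+1}-\x^k).\label{m3}
\end{align}
Theorems~\ref{thm:convex} and~\ref{thm:strong} both follow from one inequality.

\begin{lemma}\label{lem:step}
Under \eqref{relative}, every edge vector $\y$ satisfies
\begin{multline*}
2\langle\sg^{k+1}+\Q^*\y,\ub^{k+1}\rangle+(1-\omega)c\Lambda\|\ub^{k+1}\|^2+\frac1c\|\y^{k+1}-\y\|^2\\
\le c\Lambda\|\ub^k\|^2+\frac\theta c\|\y^k-\y\|^2+\frac\omega c\|\y\|^2 .
\end{multline*}
\end{lemma}

\begin{proof}
Since $\Q\x^*=0$, equations \eqref{m1} and \eqref{m3} give $c\Q\ub^{k+1}=\y^{k+1}-\y^k+\omega\p^k$. By \eqref{m2},
\begin{align*}
2\langle\sg^{k+1}+\Q^*\y,\ub^{k+1}\rangle={}&-\frac2c\langle\y^{k+1}-\y^k,\p^k-\y\rangle-\frac{2\omega}c\langle\p^k,\p^k-\y\rangle\\
&-2c\Lambda\langle\x^{k+1}-\x^k,\ub^{k+1}\rangle-2\langle\e^k,\ub^{k+1}\rangle .
\end{align*}
The first three terms on the right equal, respectively,
\begin{align*}
&\frac1c\Big(\|\y^k-\y\|^2-\|\y^{k+1}-\y\|^2+\|\y^{k+1}-\p^k\|^2-\|\y^k-\p^k\|^2\Big),\\
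&\frac\omega c\Big(\|\y\|^2-\|\p^k\|^2-\|\p^k-\y\|^2\Big),\\
&c\Lambda\Big(\|\ub^k\|^2-\|\ub^{k+1}\|^2-\|\x^{k+1}-\x^k\|^2\Big).
\end{align*}
By \eqref{relative}, the fourth is at most
\[
2\omega\sqrt\Lambda\,\|\p^k\|\,\|\ub^{k+1}\|\le\frac\omega c\|\p^k\|^2+\omega c\Lambda\|\ub^{k+1}\|^2 .
\]
When we add the four terms, $\|\p^k\|^2$ cancels. By \eqref{m3}, $\frac1c\|\y^{k+1}-\p^k\|^2\le c\Lambda\|\x^{k+1}-\x^k\|^2$. The triangle and Cauchy--Schwarz inequalities give
\[
\|\y^k-\p^k\|^2+\omega\|\p^k-\y\|^2\ge\frac{\omega}{1+\omega}\|\y^k-\y\|^2=(1-\theta)\|\y^k-\y\|^2 .
\]
Inserting these two bounds proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{thm:convex}}

Put $\nu=\omega c\Lambda$. The function $h$ is $\nu$-strongly convex, $h\ge f$, and $h(\x^*)\le f(\x^*)+\nu nR^2/2$. Hence
\[
2\langle\sg^{k+1},\ub^{k+1}\rangle\ge2\big(f(\x^{k+1})-f(\x^*)\big)-\nu nR^2+\nu\|\ub^{k+1}\|^2 .
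\]
Fix an edge vector $\y$ with $\|\y\|^2\le n\zeta^2/\mu$, and define
\[
\Phi^k=c\Lambda\|\ub^k\|^2+\frac1c\|\y^k-\y\|^2,\qquad A=c\Lambda nR^2+\frac{n\zeta^2}{c\mu}=2n\zeta R\sqrt{\Lambda/\mu}.
\]
Then $\Phi^0\le A$. Lemma~\ref{lem:step} and $\theta\le1$ give
\[
2\big(f(\x^{k+1})-f(\x^*)+\langle\y,\Q\x^{k+1}\rangle\big)\le\Phi^k-\Phi^{k+1}+\omega A .
\]
We average over $k=0,\dots,T-1$ and apply Jensen's inequality. The iterates do not depend on $\y$, so we may then maximize over $\y$. This yields
\begin{equation}\label{gap}
f(\hat\x)-f(\x^*)+\zeta\sqrt{n/\mu}\,\|\Q\hat\x\|\le\frac A2\Big(\frac1T+\omega\Big).
\end{equation}
Let $m=\frac1n\sum_i\hat\x_i$. Since $\sum_i(F-f_i)(m)=0$, similarity gives
\[
\sum_iF(\hat\x_i)-f(\hat\x)=\sum_i\big[(F-f_i)(\hat\x_i)-(F-f_i)(m)\big]\le\sum_i\zeta_i\|\hat\x_i-m\|\le\zeta\sqrt{n/\mu}\,\|\Q\hat\x\| .
\]
The last step uses Cauchy--Schwarz and $\mu\sum_i\|\hat\x_i-m\|^2\le\|\Q\hat\x\|^2$. So the left side of \eqref{gap} is at least $\sum_iF(\hat\x_i)-nF(x^*)$. Dividing by $n$ and using $\omega\sqrt{\Lambda/\mu}=\sqrt{\beta/\mu}$ finishes the proof.\qed

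\section{Proof of Theorem \ref{thm:strong}}

Let $\y^*=-\Q\Lb^\dagger\g$. The reliable subgraph is connected and $\sum_i\g_i=0$, so $\Q^*\y^*=-\g$ and $\|\y^*\|^2=\langle\g,\Lb^\dagger\g\rangle$. Strong convexity gives
\[
\langle\sg^{k+1}+\Q^*\y^*,\ub^{k+1}\rangle=\langle\sg^{k+1}-\g,\x^{k+1}-\x^*\rangle\ge v\|\ub^{k+1}\|^2 .
\]
By \eqref{par-strong}, $v=\omega c\Lambda$, and thus $2v+(1-\omega)c\Lambda=(1+\omega)c\Lambda$. Define
\[
V^k=(1+\omega)c\Lambda\|\ub^k\|^2+\frac1c\|\y^k-\y^*\|^2 .
\]
Lemma~\ref{lem:step} with $\y=\y^*$ gives $V^{k+1}\le\theta V^k+\frac\omega c\|\y^*\|^2$. Since $\omega/(1-\theta)=1+\omega$ and $\y^0=0$,
\[
V^k\le\theta^kV^0+(1-\theta^k)\frac{1+\omega}c\|\y^*\|^2\le\theta^k(1+\omega)c\Lambda\|\ub^0\|^2+\frac{1+\omega}c\|\y^*\|^2 .
\]
Divide by $(1+\omega)c\Lambda$ and use $c^2\Lambda=v^2/\beta$.\qed

\section{Proof of Theorem \ref{thm:rs}}

Suppose first that $\sum_{j:a_j>0}w_j\le b$. Then $\RS=0$, and \eqref{rs-bound} follows from Cauchy--Schwarz, with $\lambda_j=1$ if $a_j>0$ and $\lambda_j=0$ otherwise. In the remaining case, let $U$ be the complement of $S$ and put
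\[
q_j=\frac{(a_j^2-\tau^2)_+}{a_j^2+s^2}\in[0,1),\qquad m=\sum_{j\in S}w_jq_j .
\]
Then $\RS=\sum_jw_j(1-q_j)\p_j$, so the error is
\[
\RS-\sum_{j\in S}w_j\p_j=\sum_{j\in U}w_j(1-q_j)\p_j-\sum_{j\in S}w_jq_j\p_j .
\]

\subsection{Bounding the two sums}

By \eqref{scale}, we have $m\le b$ and $\sum_Uw_jq_j=b-m-b\tau^2/s^2$. Moreover, $(1-q_j)a_j^2\le\tau^2+q_js^2$ for every $j$: this is an equality if $a_j\ge\tau$, and $q_j=0$ otherwise. Since $\sum_Uw_j\le b$, we get
\[
\sum_Uw_j(1-q_j)\le m+\frac{b\tau^2}{s^2},\qquad\sum_Uw_j(1-q_j)a_j^2\le b\tau^2+s^2\sum_Uw_jq_j=s^2(b-m).
\]
By Cauchy--Schwarz,
\[
\Big\|\sum_Uw_j(1-q_j)\p_j\Big\|\le\sqrt{b-m}\,\sqrt{s^2m+b\tau^2},\qquad
\Big\|\sum_Sw_jq_j\p_j\Big\|\le\sqrt m\,\Big(\sum_Sw_jq_ja_j^2\Big)^{1/2}.
\]
We add these bounds and apply Cauchy--Schwarz once more, using $(b-m)+m=b$:
\begin{equation}\label{core}
\Big\|\RS-\sum_Sw_j\p_j\Big\|^2\le b\Big(b\tau^2+\sum_Sw_jq_j(s^2+a_j^2)\Big)=b\Big(b\tau^2+\sum_Sw_j(a_j^2-\tau^2)_+\Big).
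\end{equation}
The same computation applies to an approximate root with $\psi(s)\ge b$. There $b-m$ becomes $\psi(s)-m$, and the bound is multiplied by $\psi(s)/b$.

\subsection{Choosing the coefficients}

Let $S_>=\{j\in S:a_j>\tau\}$ have total weight $W$. By the definition of $\tau$, we have $W<2b$. The last bracket in \eqref{core} equals
\[
\sum_{j\in S_>}w_ja_j^2+(b-W)\tau^2 .
\]
If $\tau=0$ or $W\ge b$, take $\lambda_j=1$ on $S_>$ and $\lambda_j=0$ elsewhere.

Otherwise $\tau>0$ and $W<b$. The indices with $a_j\ge\tau$ then weigh at least $2b$, so those in $S$ weigh at least $b$. We can therefore choose $\lambda_j\in[0,1]$ on $\{j\in S:a_j=\tau\}$ so that $\lambda_jw_j$ sums to $b-W$ over this set. Take $\lambda_j=1$ on $S_>$ and $\lambda_j=0$ on the rest of $S$.

In both cases the bracket is at most $\sum_S\lambda_jw_ja_j^2$, and $\sum_S\lambda_jw_j\le2b$.\qed

\section{Proof of Theorem \ref{thm:main}}

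Fix a round and omit its index. Apply Theorem~\ref{thm:rs} at each $i\in\cH$ with $S=\cN_i\cap\cH$, and call the coefficients $\lambda_{ij}$. Summing over $i$ gives
\begin{equation}\label{edge-sum}
\|\e\|^2\le b\sum_{\{i,j\}}(\lambda_{ij}+\lambda_{ji})w_{ij}\|\p_{ij}\|^2\le2b\|\p\|^2,
\end{equation}
where the sum runs over the reliable edges.

To improve the factor $2$, we show that edges charged at both ends carry little of $\|\p\|^2$. By \eqref{m1}, \eqref{m3} and $\y^0=0$, all $\p^k$ and $\y^k$ lie in the range of $\Q$, whatever the errors are. So $\p=\Q\boldsymbol\pi$ for some $\boldsymbol\pi$ with $\sum_i\boldsymbol\pi_i=0$, and $\mu\|\boldsymbol\pi\|^2\le\|\p\|^2$. Hence
\begin{align*}
\sum_{\{i,j\}}\min\{\lambda_{ij},\lambda_{ji}\}w_{ij}\|\p_{ij}\|^2
&\le2\sum_{\{i,j\}}w_{ij}\big(\lambda_{ij}\|\boldsymbol\pi_i\|^2+\lambda_{ji}\|\boldsymbol\pi_j\|^2\big)\\
&=2\sum_{i\in\cH}\|\boldsymbol\pi_i\|^2\sum_{j\in\cN_i\cap\cH}\lambda_{ij}w_{ij}\le4b\|\boldsymbol\pi\|^2\le4\rho\|\p\|^2 .
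\end{align*}
Since $\lambda_{ij}+\lambda_{ji}\le1+\min\{\lambda_{ij},\lambda_{ji}\}$, the first inequality in \eqref{edge-sum} also gives $\|\e\|^2\le b(1+4\rho)\|\p\|^2$. This proves \eqref{relative}.

Now let $\beta=\delta\mu=b\min\{2,1+4\rho\}$. Part (i) is Theorem~\ref{thm:convex}. Part (ii) follows from Theorem~\ref{thm:strong}, since $\beta\ge b$ and $\langle\g,\Lb^\dagger\g\rangle\le n\zeta_*^2/\mu$.\qed

\section{Proof of Corollary \ref{cor:avg}}

For the averaging costs, $v=1$, $x^*=\bar\db$ and $\g_i=\bar\db-\db_i$. So $\zeta_*^2=\frac1n\|\x^0-\x^*\|^2=\Var(\db)$, and \eqref{avg} is Theorem~\ref{thm:main}(ii). If $\rho<1/2$, then $\delta\le2\rho<1$, so $r<1$ for large $K$.

Let $m_t$ and $\sigma_t^2$ be the mean and the variance of the reliable values after $t$ applications of $\Avg_K$. Splitting the left side of \eqref{avg} into variance and squared bias gives
\[
\sigma_{t+1}^2+\|m_{t+1}-m_t\|^2\le r\sigma_t^2 .
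\]
Thus $\sigma_t$ and $\|m_{t+1}-m_t\|$ decay geometrically, and all values converge linearly to $x^\infty=\lim m_t$. With $B=\sqrt{r/(1-r)}$, Cauchy--Schwarz gives
\[
\|m_{t+1}-m_t\|+B\sigma_{t+1}\le\sqrt{1+B^2}\,\sqrt r\,\sigma_t=B\sigma_t .
\]
Summing over $t$ yields $\|x^\infty-m_0\|\le B\sigma_0$.\qed

\section{Proof of Theorem \ref{thm:nonconvex}}

Let $m_t$ and $\sigma_t^2$ be the mean and the variance of $\x^t$. Put $\db_i^t=\x_i^t-\eta\nabla f_i(\x_i^t)$, $\xi_t=m_{t+1}-\bar\db^t$ and $B=\sqrt{r/(1-r)}\ge\sqrt r$. The map $\sqrt{\Var}$ is a seminorm. Comparing $\nabla f_i(\x_i^t)$ with $\nabla f_i(m_t)$ therefore gives $\sqrt{\Var(\db^t)}\le\sigma_t+\eta(\zeta+L\sigma_t)$. By \eqref{avg},
\begin{equation}\label{nc}
\sigma_{t+1}^2+\|\xi_t\|^2\le r\big(\sigma_t+\eta(\zeta+L\sigma_t)\big)^2 .
\end{equation}

We claim that $L\sigma_t\le\epsilon\sqrt r\,\zeta$ for all $t$. This holds for $t=0$, since $\sigma_0=0$. If it holds for $t$, then \eqref{nc} and $\eta L(1+\epsilon)\le\epsilon(1-\sqrt r)$ give
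\[
L\sigma_{t+1}\le\sqrt r\,\zeta\big(\epsilon\sqrt r+\eta L(1+\epsilon)\big)\le\epsilon\sqrt r\,\zeta .
\]
This proves the claim, which is the stated variance bound.

For real $X,Y$ we have $r(X+Y)^2\le X^2+B^2Y^2$. So \eqref{nc} implies $\sigma_{t+1}^2+\|\xi_t\|^2\le\sigma_t^2+B^2\eta^2(1+\epsilon)^2\zeta^2$, and summing over $t$ gives
\[
\frac1T\sum_{t<T}\|\xi_t\|^2\le B^2\eta^2(1+\epsilon)^2\zeta^2 .
\]
Write $m_{t+1}=m_t-\eta(\nabla F(m_t)+\chi_t)$. Then $\|\chi_t\|\le L\sigma_t+\|\xi_t\|/\eta$, and Minkowski's inequality gives
\[
\Big(\frac1T\sum_{t<T}\|\chi_t\|^2\Big)^{1/2}\le(1+2\epsilon)B\zeta .
\]
Since $\eta\le1/L$, smoothness gives $F(m_{t+1})\le F(m_t)-\frac\eta2\|\nabla F(m_t)\|^2+\frac\eta2\|\chi_t\|^2$. Therefore
\[
\Big(\frac1T\sum_{t<T}\|\nabla F(m_t)\|^2\Big)^{1/2}\le\sqrt{\frac{2\Delta}{\eta T}}+(1+2\epsilon)B\zeta .
\]
Finally, $\frac1n\sum_i\|\nabla F(\x_i^t)-\nabla F(m_t)\|^2\le L^2\sigma_t^2\le\epsilon^2B^2\zeta^2$. One more use of Minkowski's inequality finishes the proof.\qed

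\section{Proof of Theorem \ref{thm:lower}}

In each part we couple several executions and bound the average of their errors for every outcome of the random choices. One of the executions then satisfies the bound in expectation.

\subsection{Part (a)}

Split the agents into groups $G_+$, $G_-$ and $G_0$ of sizes $b$, $b$ and $n-b$. Put $a=\zeta/\sqrt{\rho(1-\rho)}$. For a convex function $\phi$, give the three groups the costs $\phi(x)+ax$, $\phi(x)-ax$ and $\phi(x)$, and let everyone follow the algorithm.

This single execution is admissible both for $\cH=G_0\cup G_+$ and for $\cH=G_0\cup G_-$. In both cases $\mu=n$, and the global costs are $F_\pm(x)=\phi(x)\pm\rho ax$. The functions $f_i-F_\pm$ are linear, with mean squared slope
\[
\rho(1-\rho)^2a^2+(1-\rho)\rho^2a^2=\zeta^2 .
\]
The group $G_0$ makes up a fraction $1-\rho$ of $\cH$.

Take $\phi(x)=vx^2/2$. Then $\zeta_*=\zeta$, and the minimizers are $x^*_\pm=\mp\rho a/v$. Every output $x$ of an agent in $G_0$ has $\frac12\sum_\pm(x-x_\pm^*)^2\ge\rho^2a^2/v^2$. So the mean squared error, averaged over the two cases, is at least $(1-\rho)\rho^2a^2/v^2=\rho\zeta^2/v^2$. The gradient bound follows from $F_\pm'(x)=v(x-x^*_\pm)$.

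Take instead $\phi(x)=a(|x|-R)_+$. Then $x_\pm^*=\mp R$ and $F_\pm(x_\pm^*)=-\rho aR$. Every $x$ has $\frac12\sum_\pm\big(F_\pm(x)-F_\pm(x^*_\pm)\big)=\phi(x)+\rho aR\ge\rho aR$. So the mean gap, averaged over the two cases, is at least $(1-\rho)\rho aR=\sqrt{\rho(1-\rho)}\,\zeta R$.

\subsection{Part (b)}

Split the $3b$ agents into three classes of size $b$, indexed modulo $3$. Build a virtual network from groups $G_0,\dots,G_M$, where $G_m$ is a copy of class $m\bmod3$ in which every agent holds the value $2m$. Each group is a clique, and consecutive groups are completely joined. The two end groups receive fixed dummy messages from their missing class. Every virtual agent then sees the same neighborhood as in the complete graph, so it can run the algorithm.

Fix $0\le m<M$. The joint behavior of $G_m\cup G_{m+1}$ also occurs in the real network when the third class is unreliable. That class simulates the part of the virtual network to the left of $G_m$ when it talks to $G_m$, and the part to the right of $G_{m+1}$ when it talks to $G_{m+1}$. In this instance $\bar\db=2m+1$ and $\Var(\db)=1$.

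An agent of $G_m$ with $1\le m\le M-1$ is reliable in two of these $M$ instances. If its output is $x$, its two squared errors add up to $(x-2m+1)^2+(x-2m-1)^2\ge2$. Hence the $M$ mean squared errors add up to at least $2b(M-1)/(2b)=M-1$, and their average is at least $1-1/M$.

\subsection{Part (c)}

Take $3k$ layers of $\ell$ agents, all reliable, and join consecutive layers completely. On vectors that are constant on layers, $\Lb$ acts as $\ell$ times the Laplacian of a path on $3k$ vertices. On the orthogonal complement, its eigenvalues are the degrees $\ell$ and $2\ell$. So $\Lambda=4\ell$ is admissible, and
\[
\mu\ge\min\Big\{\ell,\ 4\ell\sin^2\frac{\pi}{6k}\Big\}\ge\frac{\Lambda}{9k^2},\qquad\text{hence}\qquad\rho\le\frac{9bk^2}\Lambda .
\]
Consider two instances. The agents in the last $k$ layers all hold $1$ in the first instance and $-1$ in the second, and all other agents hold $0$. The means are $\pm1/3$, and $\Var(\db)=2/9$ in both.

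The first $k$ layers are at distance more than $k$ from the last $k$ layers, so their outputs after $k$ rounds are the same in both instances. Averaged over the two instances, the mean squared error is therefore at least
\[
\frac13\cdot\frac19=\frac{\Var(\db)}6\ge\frac{\Lambda}{54\,bk^2}\,\rho\Var(\db).
\]
This finishes the proof.\qed

\end{document}
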